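# Rank Determination in Tensor Factor Models with Arbitrarily Correlated Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Factor models for tensor time series often define the noise by its whiteness alone, so that its entries may be strongly correlated. This paper determines what such correlation costs when the dimensions of the core tensor are to be identified. For Gaussian white noise with an unknown and unrestricted covariance, the minimax sample size is $(1+\nu_1/s)(1+\nu_2/s)$, up to logarithmic factors. Here $s$ is the strength of the weakest factor, and $\nu_1,\nu_2$ measure the noise along the row and column loading spaces of an unfolding. The bound is attained in polynomial time by an information criterion that needs none of these quantities, and whose probability of overestimation is controlled at every sample size. For square matrix series with generic loadings, it follows that every noise covariance with bounded average variance can be handled, up to logarithms, at the sample size previously obtained for bounded spectral norm.

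## 1. Introduction

Factor models summarize a large collection of time series by a few latent ones. In the approximate factor model of Bai and Ng (2002), the noise is distinguished from the factors by its weak cross-sectional dependence. In the model of Lam and Yao (2012) it is distinguished by being white, and its contemporaneous correlation may be strong. Wang, Liu and Chen (2019) and Chen, Yang and Zhang (2022) carried the second model over to matrices and tensors. Fitting it starts with the choice of the ranks of the core tensor.

The available theory falls into two groups. Consider $T$ observations of a $d_1\times d_2$ matrix with $d_1\asymp d_2$ and $d=d_1d_2$. Let the factors have variance of order $d^{1-\delta}$, and let $\Sigma$ be the covariance of the vectorized noise. Wang, Liu and Chen (2019) assume only that the entries of $\Sigma$ are bounded, and require $T\gg d^{2\delta}$. Han, Chen and Zhang (2022), hereafter HCZ, construct information and eigen-ratio criteria from outer and inner lagged products, called TOPUP and TIPUP. For TIPUP they require only $T\gg 1+d^{2\delta-1}$, but they assume that the spectral norm $\|\Sigma\|$ is bounded.

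Other work imposes different restrictions on the noise. Chen and Lam (2024) allow weak serial and cross-sectional dependence. Gao and Tsay (2023) allow diverging eigenvalues within a Kronecker structure. He et al. (2024) whiten a separable, well-conditioned covariance. For vector series, Qiao et al. (2025) improve autocovariance methods by reweighting.

A bounded spectral norm excludes the strong correlation that motivates the white noise model. It also excludes the simulation design of HCZ, where $\|\Sigma\|\ge 0.04d$. In one weak factor experiment there, the non-iterative TOPUP ratio returns $(6,6)$ in every replication, although the ranks are $(5,5)$. This raises a question: does strong correlation make the ranks harder to determine, or does it only defeat the existing criteria?

In this paper we show that the correlation matters only through two numbers $\nu_1$ and $\nu_2$. For an arbitrary $\Sigma$, a sample size of order
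$$(1+\nu_1/s)(1+\nu_2/s)$$
is sufficient up to logarithms, and it is necessary in the minimax sense. If the loadings have an idiosyncratic random component and $\operatorname{tr}\Sigma=O(d)$, this is of order $1+d^{2\delta-1}$ in the setting above. For $\delta\ge 1/2$, this improves the known requirement under strong correlation by a factor $d$, up to logarithms. We also show that no criterion computed from the matrices used by HCZ has this guarantee.

Our estimator rescales the rows and columns before applying TIPUP. Such rescaling is the idea behind the flip-flop algorithm (Dutilleul, 1999) and operator scaling (Gurvits, 2004). Franks et al. (2021) analyze it for separable covariances, and Landa, Zhang and Kluger (2022) use diagonal scalings to find the rank of a count matrix. Halving a variance bound on successive subsamples is related to the recursive preconditioning of Kamath et al. (2019). Sign symmetry is used for rank selection by Hong, Sheng and Dobriban (2020). Our contribution is to show that two-sided scaling neutralizes every covariance, separable or not, while preserving the weakest factor.

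Section 2 introduces a general criterion, and Section 3 applies it to the tensor factor model. Section 4 states the assumptions and results. Section 5 concludes. The proofs are in the appendices.

## 2. A general order determination criterion with an observable penalty

We write $\|\cdot\|$ for the spectral norm and $\preceq$ for the semidefinite order. Given random $p\times p'$ matrices $B_1,\dots,B_n$, put
$$\widehat S=\frac1n\sum_t B_t,\qquad \widehat W=\widehat S\widehat S^\top,\qquad v(B)=\max\Big\{\Big\|\frac1n\sum_tB_tB_t^\top\Big\|,\ \Big\|\frac1n\sum_tB_t^\top B_t\Big\|\Big\}.$$
Let $\hat\lambda_1\ge\dots\ge\hat\lambda_p$ be the eigenvalues of $\widehat W$. For $0<\epsilon<1$, define
$$\mathrm{IC}_\epsilon(B)=\arg\min_{0\le m\le p}\Big\{\sum_{i>m}\hat\lambda_i+mG\Big\},\qquad G=\frac{2v(B)}{n}\log\frac{p+p'}{\epsilon}.\tag{1}$$
We take the smallest minimizer, which is the number of eigenvalues exceeding $G$. This is the information criterion of HCZ, with a penalty computed from the summands.

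**Proposition 1.** *Let $\mathcal G$ be a $\sigma$-field and $P$ a $\mathcal G$-measurable orthogonal projection of rank $p-r$. Suppose that, given $\mathcal G$, the matrices $PB_t$ are independent and symmetrically distributed about zero. Then $\mathbb P(\mathrm{IC}_\epsilon(B)>r)\le\epsilon$.*

**Remark 1 (Combining criteria).** Proposition 1 needs no moments. It lets us try many weightings of the data and keep the largest estimate, at a logarithmic cost in the penalty. Only one of the weightings has to reveal all the factors.

## 3. Order determination for tensor factor models

### 3.1. The model

We observe
$$\mathcal X_t=\mathcal F_t\times_1A_1\times_2\cdots\times_KA_K+\mathcal E_t\in\mathbb R^{d_1\times\cdots\times d_K},\qquad 1\le t\le T,\tag{2}$$
where $A_k$ is $d_k\times r_k$ of full column rank. Let $d=\prod_kd_k$. Fix a set $\mathcal S$ of modes, and unfold the tensors with these modes as rows. This gives
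$$X_t=M_t+E_t\in\mathbb R^{p\times q},\qquad M_t=AF_t\bar A^\top,\qquad pq=d.\tag{3}$$
Here $A\in\mathbb R^{p\times r}$ and $\bar A\in\mathbb R^{q\times\bar r}$ are the Kronecker products of the $A_k$ inside and outside $\mathcal S$. We estimate $r$. The choice $\mathcal S=\{k\}$ gives $r=r_k$.

### 3.2. Rank selection by scaled TIPUP

Choose a maximum lag $h_0$, a number of stages $J$ and a level $\epsilon$. Let $n=\lfloor T/\{(h_0+1)(J+1)\}\rfloor\ge1$ and
$$I_j=\{(jn+i)(h_0+1)+1:\ 0\le i<n\},\qquad 0\le j\le J.$$
Block $j$ consists of the disjoint windows $\{t,\dots,t+h_0\}$, $t\in I_j$. Write $\mathrm{av}_j$ for the average over $t\in I_j$. Set
$$\mu_1=2\,\mathrm{av}_0\|X_t\|_{\rm F}^2,\qquad \mu_{j+1}=\mu_j/2.$$
If $\mu_1=0$, the estimate is zero.

Let $\mathcal D$ be the set of powers of two in $[1,n]$. For each $(a,b)\in\mathcal D^2$, start from $R_1=I_p$ and $Q_1=I_q$, and carry out the following steps for $j=1,\dots,J$.

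**(I) Scale.** On block $j$, form
$$Y_t=R_j^{-1/2}X_tQ_j^{-1/2},\qquad B_t=(Y_tY_{t+1}^\top,\dots,Y_tY_{t+h_0}^\top)\quad(t\in I_j).\tag{4}$$

**(II) Count.** Apply (1) to these $B_t$ at level $\epsilon/(J|\mathcal D|^2)$, and call the result $\hat r(a,b,j)$. The matrix $\widehat S$ is the TIPUP matrix of the scaled block.

**(III) Update.**
$$\begin{aligned}R_{j+1}&=R_j^{1/2}\Big\{I+\frac{\mathrm{av}_jY_tY_t^\top}{a\mu_j}+\frac{\widehat W}{\mu_j^2}\Big\}R_j^{1/2},\\ Q_{j+1}&=Q_j^{1/2}\Big\{I+\frac{\mathrm{av}_jY_t^\top Y_t}{b\mu_j}\Big\}Q_j^{1/2}.\end{aligned}\tag{5}$$

The estimator is $\hat r=\max_{a,b,j}\hat r(a,b,j)$. It is invariant to the units of the data, and its cost is polynomial in $d$ and $T$.

### 3.3. Some discussions

**Remark 2 (Why two marginals suffice).** For i.i.d. noise and $h\ge1$,
$$\mathbb E\,(E_tE_{t+h}^\top)(E_tE_{t+h}^\top)^\top\preceq\|\mathbb EE_t^\top E_t\|\;\mathbb EE_tE_t^\top .$$
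Thus the fluctuation of TIPUP is controlled by the two partial traces of $\Sigma$. The update (5) drives these down to the orders $a\mu_j$ and $b\mu_j$. It neither estimates nor whitens $\Sigma$. Each stage only has to halve the current bounds, so a block may be much shorter than $p$ and $q$.

**Remark 3 (The term $\widehat W$ in the update).** A strong and a weak row factor may share a column loading. Shrinking that column would then erase the weak factor. The term $\widehat W/\mu_j^2$ makes the rows absorb serially correlated directions already at level $\mu_j$, well below the level $b\mu_j$ at which the columns react.

## 4. Assumptions and Theoretical Properties

### 4.1. Assumptions and notation

Let $\Gamma=\mathbb EM_tM_t^\top$, and let $\Gamma_h(H)=\mathbb EM_tHM_{t+h}^\top$ for a nonrandom $H$. The strength $s$ of the weakest factor is the $r$-th largest eigenvalue of $\Gamma$. Put $\tau=\mathbb E\|X_t\|_{\rm F}^2$.

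Let $U$ and $V$ be orthonormal bases of the column spaces of $A$ and $\bar A$. Fix $\kappa\ge1$, and define the *noise exposures*
$$\begin{aligned}\nu_1&=\min\{\mathbb E\|\tilde U^\top E_t\|_{\rm F}^2:\ \tilde U^\top U=I_r,\ \|\tilde U\|\le\kappa\},\\ \nu_2&=\min\{\mathbb E\|E_t\tilde V\|_{\rm F}^2:\ \tilde V^\top V=I_{\bar r},\ \|\tilde V\|\le\kappa\}.\end{aligned}\tag{6}$$
For $\kappa=1$ these are the noise variances in the two loading spaces. A larger $\kappa$ allows noisy directions to be hedged.

**Assumption 1.** The $E_t$ are i.i.d. centered Gaussian and independent of the factor process. The covariance $\Sigma$ of $\operatorname{vec}(E_t)$ is arbitrary.

**Assumption 2.** The process $f_t=\operatorname{vec}(F_t)$ is strictly stationary with sub-Gaussian entries, and its law does not depend on $d$ or $T$. Its strong mixing coefficients have summable square roots.

**Assumption 3.** $\Gamma$ has rank $r$. There is $\rho\in(0,1]$ such that
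$$\max_{1\le h\le h_0}|x^\top\Gamma_h(H)x|\ge\rho\,x^\top\Gamma x\qquad\text{for all }x\in\mathbb R^p\text{ and }\kappa^{-2}I\preceq H\preceq I.$$

Assumption 3 excludes signal cancellation, and is stronger than the full rank condition that HCZ use for TIPUP. It holds for all loadings, with $\rho=\rho_0/\kappa^2$, if $\mathbb EF_tF_t^\top$ is nonsingular and, for some $1\le h\le h_0$ and $\rho_0>0$,
$$\mathbb E\,(w^\top f_t)(w^\top f_{t+h})\ge\rho_0\,\mathbb E(w^\top f_t)^2\qquad\text{for all }w.\tag{7}$$
To see this, apply (7) to each coordinate of $H^{1/2}M_t^\top x$. Independent centered AR(1) entries with nonzero coefficients satisfy (7) with $h=2$, and with $h=1$ if the coefficients are positive.

### 4.2. Theoretical properties of the estimator

The first result uses none of Assumptions 1–3.

**Theorem 1.** *Suppose that, given the factor process, the $E_t$ are independent and symmetrically distributed about zero. Then $\mathbb P(\hat r>r)\le\epsilon$.*

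This settles the case $r=0$. The next theorem is the main result.

**Theorem 2.** *Suppose Assumptions 1–3 hold with $r\ge1$. Let $\epsilon\ge1/T$ and $J\ge\log_2(dT\tau/s)$. There are constants $C_0,C_1$, depending only on $h_0,\kappa,\rho$ and the law of the factor process, such that*
$$T\ge C_0J^3\Big(J+\frac{\nu_1}{s}\Big)\Big(J+\frac{\nu_2}{s}\Big)\tag{8}$$
*implies $\mathbb P(\hat r=r)\ge1-\epsilon-C_1J^2/T$.*

Apart from the two exposures, the noise covariance enters only through the logarithm of $\tau$. The same holds for the strength of the strongest factor.

Condition (8) is optimal up to the powers of $J$. Let $\phi_t=(\xi_t+\xi_{t-1})/\sqrt2$, where the $\xi_t$ are independent standard normal variables.

**Theorem 3.** *Let $s>0$, $0\le\bar\nu_1\le\bar\nu_2$ and $p\ge\max\{2,(s+\bar\nu_2)/(s+\bar\nu_1)\}$. Consider the models satisfying Assumption 1 and $\operatorname{tr}\Sigma\le s+\bar\nu_2$ in which either $M_t=0$, or $M_t=\sqrt s\,\phi_tuv^\top$ with unit vectors $u,v$, $\nu_1\le\bar\nu_1$ and $\nu_2\le\bar\nu_2$. If*
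$$T\le\frac1{400}\Big(1+\frac{\bar\nu_1}{s}\Big)\Big(1+\frac{\bar\nu_2}{s}\Big),$$
*then every estimator of $r$ errs with probability at least $1/3$ in one of these models.*

The rank one models satisfy Assumptions 2 and 3 with $\rho=1/(2\kappa^2)$. Transposition covers the case $\bar\nu_1>\bar\nu_2$.

We next consider loadings with an idiosyncratic component:
$$A_k=(A_k^0+Z_k)D_k .\tag{9}$$
Here $A_k^0$ is any nonrandom matrix with $\|A_k^0\|=O(\sqrt{d_k})$. The nonrandom $r_k\times r_k$ matrix $D_k$ has singular values in $[d_k^{-\delta/2},1]$, where $0\le\delta\le1$, so mixed strengths are allowed. The entries of $Z_1,\dots,Z_K$ are i.i.d. from a fixed law with mean zero and variance one, independently of the factors and the noise.

**Corollary 1.** *Suppose Assumptions 1 and 2, (7) and (9) hold, $\mathbb EF_tF_t^\top$ is nonsingular, and all $d_k\to\infty$. Let $\Sigma$ be any covariance with $\operatorname{tr}\Sigma=O(d)$. Take $J=\lceil3\log_2(dT)\rceil$ and $\epsilon=1/T$. Then $\mathbb P(\hat r=r)\to1$, provided that*
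$$T\gg\log^5(dT)\,(1+d^\delta/p)(1+d^\delta/q).$$
*For $K=2$ and $d_1\asymp d_2$, both ranks are identified once $T\gg\log^5(dT)(1+d^{2\delta-1})$.*

**Remark 4 (Sample size comparison).** Let $p\asymp q$, $s\asymp d^{1-\delta}$, and ignore logarithms. For arbitrary loadings, $\|\Sigma\|=O(1)$ gives $\nu_i=O(\sqrt d)$, while $\operatorname{tr}\Sigma=O(d)$ gives $\nu_i=O(d)$. Theorem 2 therefore recovers both requirements quoted in Section 1 with a single estimator. Corollary 1 obtains the smaller requirement under the weaker noise condition. In Model M3 of HCZ, where $\delta=0.6$, it replaces $d^{1.2}$ by $d^{0.2}$.

**Remark 5 (The vector factor model).** For $q=1$ the corresponding exposures are $\bar\nu_1\asymp1$ and $\bar\nu_2\asymp d$, and Theorem 3 requires $T\gtrsim d^\delta$. The smaller order in Corollary 1 comes from having two sides to scale.

**Remark 6 (Higher order tensors).** Let $K\ge3$, with all $d_k$ of the same order and $\mathbb Ef_tf_t^\top$ nonsingular. Apply the estimator to all $\mathcal S$ of size $\lfloor K/2\rfloor$. The products $\prod_{k\in\mathcal S}r_k$ determine all ratios $r_k/r_l$, and hence all $r_k$. Up to logarithms, the requirement is again $1+d^{2\delta-1}$ for even $K$. The same is true for odd $K$ unless $|\delta-1/2|<1/(2K)$.

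Finally, no choice of penalty gives the existing criteria the same guarantee.

**Proposition 2.** *Let $K=2$, let $u,v$ be any unit vectors, and let $T\to\infty$ with $T=o(d^{2\delta})$ and $h_0$ fixed. Consider two families of models:*

- *pure noise $X_t=\sqrt w\,\xi_tuv^\top$, with $\operatorname{tr}\Sigma=w\le d$;*
- *pure signal $X_t=\sqrt s\,\phi_tuv^\top$, with $d^{1-\delta}\le s\le d$.*

*Suppose an estimator depends on the data only through the matrices $\mathrm{TOPUP}_k\mathrm{TOPUP}_k^\top$ and $\mathrm{TIPUP}_k\mathrm{TIPUP}_k^\top$ of HCZ and their iterated versions. Then its maximal error probability over these models is at least $1/2-o(1)$.*

By Theorems 1 and 2, the estimator of Corollary 1 is consistent over the same models as soon as $T\gg\log^5(dT)$.

## 5. Discussions

Contemporaneous correlation affects the minimax sample size for rank determination through the two exposures in (6). For loadings of the form (9), these exposures are controlled by the average noise variance alone.

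Several limitations remain. Theorem 3 is a lower bound over models with given exposures, and is not claimed for the smaller class in Corollary 1. For bounded noise, Han et al. (2024) give conditional evidence that the TIPUP sample size cannot be improved in polynomial time when estimating the loadings. Theorem 2 needs a noise covariance that is constant over time, although Theorem 1 does not. The powers of $J$ have not been optimized, and we report no numerical experiments. A version without sample splitting would be preferable for short series.

## References

Bai, J. and Ng, S. (2002). Determining the number of factors in approximate factor models. *Econometrica* 70, 191–221.

Chen, R., Yang, D. and Zhang, C.-H. (2022). Factor models for high-dimensional tensor time series. *J. Amer. Statist. Assoc.* 117, 94–116.

Chen, W. and Lam, C. (2024). Rank and factor loadings estimation in time series tensor factor model by pre-averaging. *Ann. Statist.* 52. arXiv:2208.04012.

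Dutilleul, P. (1999). The MLE algorithm for the matrix normal distribution. *J. Stat. Comput. Simul.* 64, 105–123.

Franks, C., Oliveira, R., Ramachandran, A. and Walter, M. (2021). Near optimal sample complexity for matrix and tensor normal models via geodesic convexity. arXiv:2110.07583.

Gao, Z. and Tsay, R. S. (2023). A two-way transformed factor model for matrix-variate time series. *Econom. Stat.* 27. arXiv:2011.09029.

Gurvits, L. (2004). Classical complexity and quantum entanglement. *J. Comput. System Sci.* 69, 448–484.

Han, Y., Chen, R., Yang, D. and Zhang, C.-H. (2024). Tensor factor model estimation by iterative projection. *Ann. Statist.* 52. arXiv:2006.02611.

Han, Y., Chen, R. and Zhang, C.-H. (2022). Rank determination in tensor factor model. *Electron. J. Stat.* 16. arXiv:2011.07131.

He, Y., Hou, Y., Liu, H. and Wang, Y. (2024). Generalized principal component analysis for large-dimensional matrix factor model. arXiv:2411.06423.

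Hong, D., Sheng, Y. and Dobriban, E. (2020). Selecting the number of components in PCA via random signflips. arXiv:2012.02985.

Kamath, G., Li, J., Singhal, V. and Ullman, J. (2019). Privately learning high-dimensional distributions. *Proc. COLT*.

Lam, C. and Yao, Q. (2012). Factor modeling for high-dimensional time series: inference for the number of factors. *Ann. Statist.* 40, 694–726.

Landa, B., Zhang, T. T. C. K. and Kluger, Y. (2022). Biwhitening reveals the rank of a count matrix. *SIAM J. Math. Data Sci.* 4.

Qiao, X., Wang, Z., Yao, Q. and Zhang, B. (2025). Weight-calibrated estimation for factor models of high-dimensional time series. arXiv:2505.01357.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 389–434.

Wang, D., Liu, X. and Chen, R. (2019). Factor models for matrix-valued high-dimensional time series. *J. Econometrics* 208, 231–248.

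## Appendix A. Proofs

Lemmas 3 and 4 are stated in Appendix B.

### A.1. Proofs of Proposition 1 and Theorem 1

*Proof of Proposition 1.* The Courant–Fischer theorem gives $\hat\lambda_{r+1}\le\|P\widehat S\|^2$. Also $v(PB)\le v(B)$. Multiplying the $PB_t$ by independent random signs changes neither their joint law nor $v(PB)$. Lemma 3(i), applied to the signs, gives
$$\mathbb P\Big(\|P\widehat S\|^2>\frac{2v(PB)}n\log\frac{p+p'}\epsilon\Big)\le\epsilon .$$
Hence $\hat\lambda_{r+1}\le G$ with probability at least $1-\epsilon$. ∎

*Proof of Theorem 1.* Fix $(a,b,j)$. Let $\mathcal G$ be generated by the factors and by the $E_t$ with $t\notin I_j$. Then $R_j$, $Q_j$ and the $Y_{t+h}$ with $t\in I_j$, $1\le h\le h_0$, are $\mathcal G$-measurable. Let $P$ project onto the orthogonal complement of the columns of $R_j^{-1/2}A$. Then
$$PB_t=PR_j^{-1/2}E_tQ_j^{-1/2}(Y_{t+1}^\top,\dots,Y_{t+h_0}^\top),$$
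so Proposition 1 applies. A union bound over the $J|\mathcal D|^2$ triples completes the proof. ∎

### A.2. Proof of Theorem 2

Below, $C$ and $c$ denote positive constants depending only on $h_0,\kappa,\rho$ and the law of the factors. We use one further constant $\omega$, which is taken sufficiently large. The constants $C$ and $c$ do not depend on $\omega$. Put $\eta=\rho/4$.

**Lemma 1.** *There is an event $\Omega_0$, determined by the factors, with $\mathbb P(\Omega_0)\ge1-CJ/n$, on which*
$$M_tM_t^\top\preceq CJ\,\Gamma,\qquad \tfrac34\Gamma\preceq\mathrm{av}_jM_{t+h}M_{t+h}^\top\preceq\tfrac54\Gamma,\tag{10}$$
$$|x^\top\{\mathrm{av}_jM_tHM_{t+h}^\top-\Gamma_h(H)\}x|\le\eta\,x^\top\Gamma x\tag{11}$$
*for all $t\le T$, $0\le j\le J$, $0\le h\le h_0$, $x\in\mathbb R^p$ and $0\preceq H\preceq I$. Given factors in $\Omega_0$, we have $\tau\le\mu_1\le3\tau$ with probability at least $1-C/n$.*

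*Proof.* Standardize $f_t$ on the range of $\mathbb Ef_tf_t^\top$ to obtain $z_t$ with $\mathbb Ez_tz_t^\top=I$. Then $M_t=\sum_iz_{t,i}\Delta_i$ for nonrandom matrices $\Delta_i$, and $\Gamma=\sum_i\Delta_i\Delta_i^\top$.

Let $\Omega_0$ be the event that $\max_{t\le T}\|z_t\|^2\le CJ$ and that every $\mathrm{av}_jz_{t+h}z_{t+h'}^\top$, $0\le h,h'\le h_0$, is within $\eta$ of its mean in spectral norm. The first requirement fails with probability at most $1/T$, by the sub-Gaussian tails. By the covariance inequality for mixing sequences, each entry of each average has variance at most $C/n$. Chebyshev's inequality gives the bound on $\mathbb P(\Omega_0)$.

We have $x^\top M_tHM_{t'}^\top x=z_t^\top\Pi z_{t'}$, where $\Pi=(x^\top\Delta_iH\Delta_l^\top x)_{i,l}$ is positive semidefinite with trace at most $x^\top\Gamma x$. This yields (10) and (11).

Given factors in $\Omega_0$, the mean of $\mathrm{av}_0\|X_t\|_{\rm F}^2$ lies in $[3\tau/4,5\tau/4]$. Its variance is at most $\{2\operatorname{tr}\Sigma^2+4\|\Sigma\|\,\mathrm{av}_0\|M_t\|_{\rm F}^2\}/n\le7\tau^2/n$. The last claim follows. ∎

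From now on we condition on factors in $\Omega_0$. Let $a$ and $b$ be the smallest powers of two with $a\ge\omega(J+\nu_1/s)$ and $b\ge\omega(J+\nu_2/s)$. For $C_0=16(h_0+1)\omega^3$, condition (8) gives
$$ab\le n/(\omega J^2).\tag{12}$$
In particular $(a,b)\in\mathcal D^2$. We follow the recursion for this pair.

Let $\tilde U,\tilde V$ attain the minima in (6). Then $\tilde U^\top M_t=U^\top M_t$ and $M_t\tilde V=M_tV$. For $R\succ0$ we have $R^{-1}\succeq\tilde U(\tilde U^\top R\tilde U)^{-1}\tilde U^\top$, and similarly for $\tilde V$. Hence, for $R,Q\succ0$,
$$U^\top R^{-1}U\succeq(\tilde U^\top R\tilde U)^{-1},\qquad V^\top Q^{-1}V\succeq(\tilde V^\top Q\tilde V)^{-1}.\tag{13}$$

Put $\Lambda=U^\top\Gamma U\succeq sI$ and $\Theta_j=R_j^{-1/2}\Gamma R_j^{-1/2}$. Define the order-preserving linear maps $\mathcal T(H)=\mathbb EE_tHE_t^\top$ and $\mathcal T^*(H)=\mathbb EE_t^\top HE_t$. By (5), $R_j$ and $Q_j$ increase with $j$ and dominate the identity.

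Call stage $j$ *regular* if
$$\mathcal T(Q_j^{-1})\preceq4a\mu_jR_j,\qquad\mathcal T^*(R_j^{-1})\preceq4b\mu_jQ_j,\qquad\|\Theta_j\|\le4\mu_j/\rho,\tag{14}$$
$$\operatorname{tr}\{\tilde V^\top(Q_j-I)\tilde V\}\le\eta.\tag{15}$$

**Lemma 2.** *Suppose stage $j$ is regular. Given the earlier blocks, the following hold with probability at least $1-C/n$.*

(i) *$G\le C\mu_j^2/\omega$, and $\|\widehat S^\top x\|\ge\frac\rho2x^\top\Theta_jx-C\mu_j/\sqrt\omega$ for all unit vectors $x$.*

(ii) *The inequalities (14) hold at $j+1$.*

(iii) *$\operatorname{tr}\{\tilde V^\top(Q_{j+1}-Q_j)\tilde V\}\le C(1+\nu_2/\mu_j)/b$.*

(iv) *$\tilde U^\top R_{j+1}\tilde U\preceq(1+1/J)\,\tilde U^\top R_j\tilde U+C\Lambda/\mu_j$.*

*Proof.* Write $\mu=\mu_j$, and split $Y_t=m_t+e_t$ into scaled signal and scaled noise. Under the conditioning, the $m_t$ are fixed and the $e_t$ are independent centered Gaussian matrices. By (10) and (14),
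$$\|m_t\|^2\le CJ\|\Theta_j\|\le\min(a,b)\mu .$$
Thus $m_t$, $e_t$ and $Y_t$ are all $(5a\mu,5b\mu)$-bounded in the sense of Lemma 4. Since $a+b\le2ab/J$, inequality (12) gives
$$(a+b)J/n\le2/\omega,\qquad (a+b)^2J^3/n\le4ab.$$

Lemma 4(i), applied to $Y_t$ and to $Y_t^\top$, now gives
$$\begin{aligned}a\mu I+\mathrm{av}_jY_tY_t^\top&\succeq\tfrac12R_j^{-1/2}\mathcal T(Q_j^{-1})R_j^{-1/2},\\ b\mu I+\mathrm{av}_jY_t^\top Y_t&\succeq\tfrac12Q_j^{-1/2}\mathcal T^*(R_j^{-1})Q_j^{-1/2}.\end{aligned}\tag{16}$$

Write $\widehat S=\bar S+N$, with lag $h$ blocks
$$\bar S_h=\mathrm{av}_jm_tm_{t+h}^\top,\qquad N_h=\mathrm{av}_je_tY_{t+h}^\top+\mathrm{av}_jm_te_{t+h}^\top .$$
The quantity $v(B)$ is at most the sum of the corresponding quantities for the $h_0$ blocks of $B_t$. The logarithm in $G$ is at most $CJ$. So Lemma 4(ii), Lemma 4(iii) and (12) give
$$\max\{G,\|N\|^2\}\le CJab\mu^2/n\le C\mu^2/(\omega J).\tag{17}$$

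The squared norm of a centered Gaussian vector has variance at most twice its squared mean. Chebyshev's inequality therefore gives
$$\mathrm{av}_j\|\tilde U^\top E_t\|_{\rm F}^2\le2\nu_1,\qquad\mathrm{av}_j\|E_t\tilde V\|_{\rm F}^2\le2\nu_2.\tag{18}$$
The bounds (16)–(18) hold together with probability at least $1-C/n$. The rest of the proof is deterministic.

(i) By (13) and (15), the eigenvalues of $V^\top Q_j^{-1}V$ lie between $(\kappa^2+\eta)^{-1}\ge\kappa^{-2}-\eta$ and $1$. Raise those below $\kappa^{-2}$ to $\kappa^{-2}$, call the result $H_0$, and put $H=VH_0V^\top+I-VV^\top$. Then $\kappa^{-2}I\preceq H\preceq I$ and $\|V^\top(H-Q_j^{-1})V\|\le\eta$. By Cauchy–Schwarz,
$$|x^\top\Gamma_h(H-Q_j^{-1})x|\le\eta\,x^\top\Gamma x.$$
Combine this with Assumption 3 and with (11) for $Q_j^{-1}$, and then replace $x$ by $R_j^{-1/2}x$. We obtain
$$\max_h|x^\top\bar S_hx|\ge(\rho-2\eta)\,x^\top\Theta_jx=\tfrac\rho2\,x^\top\Theta_jx .$$
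For a unit vector $x$, $\|\widehat S^\top x\|\ge\max_h|x^\top\bar S_hx|-\|N\|$. So (i) follows from (17).

(ii) By (5) and (16),
$$a\mu R_{j+1}\succeq\tfrac12\mathcal T(Q_j^{-1})\succeq\tfrac12\mathcal T(Q_{j+1}^{-1}).$$
Since $\mu=2\mu_{j+1}$, this is the first inequality of (14) at $j+1$. The second is proved in the same way.

For the third, use $1+y^2\ge3/4+y$ and part (i). For unit $x$ and large $\omega$,
$$x^\top(I+\widehat W/\mu^2)x\ge\frac34+\frac{\|\widehat S^\top x\|}{\mu}\ge\frac{\rho}{2\mu}x^\top\Theta_jx .$$
Hence $\Gamma\preceq(2\mu/\rho)R_{j+1}=(4\mu_{j+1}/\rho)R_{j+1}$.

(iii) By (5), (10) and (18), the trace equals
$$\frac{\mathrm{av}_j\|R_j^{-1/2}X_t\tilde V\|_{\rm F}^2}{b\mu}\le\frac{4\operatorname{tr}\Theta_j+4\nu_2}{b\mu},$$
and $\operatorname{tr}\Theta_j\le4r\mu/\rho$.

(iv) Since $\nu_1I\preceq asI\preceq a\Lambda$, (10) and (18) give
$$\frac{\mathrm{av}_j\tilde U^\top X_tQ_j^{-1}X_t^\top\tilde U}{a\mu}\preceq\frac{4\Lambda+4\nu_1I}{a\mu}\preceq\frac{8\Lambda}\mu .$$
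Also
$$\bar S_h\bar S_h^\top\preceq\|\mathrm{av}_jm_{t+h}m_{t+h}^\top\|\;\mathrm{av}_jm_tm_t^\top\preceq C\mu\,\Theta_j.$$
By (17), for large $\omega$,
$$\widehat W\preceq2\bar S\bar S^\top+2\|N\|^2I\preceq C\mu\,\Theta_j+(\mu^2/J)I.$$
Insert these bounds in (5), and use $\tilde U^\top R_j^{1/2}\Theta_jR_j^{1/2}\tilde U=\Lambda$. ∎

*Proof of Theorem 2.* Condition also on block $0$, with $\tau\le\mu_1\le3\tau$. Let $j_*$ be the first $j$ with $\mu_j\le s$, and put $\mu_*=\mu_{j_*}$. Since $\mu_J\le6\tau2^{-J}\le s\le\mu_1$, we have
$$j_*\le J,\qquad s/2<\mu_*\le s,\qquad\sum_{j<j_*}\mu_j^{-1}\le\mu_*^{-1}.$$

Stage 1 is regular, because $\mathcal T(I)$, $\mathcal T^*(I)$ and $\Gamma$ have trace at most $\tau$. Suppose that stages $1,\dots,j$ are regular and satisfy the conclusions of Lemma 2, with $j<j_*$. Then (14) holds at $j+1$ by part (ii). Summing part (iii) gives, for large $\omega$,
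$$\operatorname{tr}\{\tilde V^\top(Q_{j+1}-I)\tilde V\}\le C(J+2\nu_2/s)/b\le C/\omega\le\eta .$$
So stage $j+1$ is regular. By induction, with probability at least $1-CJ/n$ the conclusions of Lemma 2 hold for all $j\le j_*$.

On this event, iterating part (iv) and using $\Lambda\succeq\mu_*I$ gives
$$\tilde U^\top R_{j_*}\tilde U\preceq(1+1/J)^J(\kappa^2I+C\Lambda/\mu_*)\preceq C\Lambda/\mu_* .$$
The $r$ nonzero eigenvalues of $\Theta_{j_*}$ are those of $\Lambda^{1/2}U^\top R_{j_*}^{-1}U\Lambda^{1/2}$. By (13), they are at least $c\mu_*$. By part (i), for large $\omega$, every unit vector $x$ in the range of $\Theta_{j_*}$ satisfies
$$\|\widehat S^\top x\|\ge(c\rho/2-C/\sqrt\omega)\mu_*>\sqrt G .$$
Therefore $\hat\lambda_r>G$ at stage $j_*$, and $\hat r\ge r$. The total probability of the excluded events is at most $CJ/n\le C_1J^2/T$. Theorem 1 completes the proof. ∎

### A.3. Proof of Theorem 3

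Put $x=\bar\nu_1/s$, $y=\bar\nu_2/s$ and $z=(1+y)/(1+x)\ge1$. Let $m=\max\{2,\lfloor z\rfloor\}$. Then $m\le p$, $m\le2z$ and $m-1\ge z/3$. Since $(1+y)^2\ge400$, also $m-1\le y$.

Fix a unit vector $v$. All the models below have the form $X_t=w_tv^\top$, with $w_t$ in a fixed subspace $\mathbb R^m\subset\mathbb R^p$. Under $\mathbb P_0$, the $w_t$ are i.i.d. $N(0,\sigma^2I_m)$, so $r=0$. For a unit vector $u\in\mathbb R^m$, let $\mathbb P_u$ be the law under which $w_t$ is $\sqrt s\,\phi_tu$ plus white noise. We choose $\sigma^2$ and the noise as follows.

- If $x\ge4$, take $\sigma^2=\bar\nu_1/2$ and noise covariance $\sigma^2I_m$. Then $\nu_1\le\sigma^2\le\bar\nu_1$ and $\nu_2\le m\sigma^2\le sxz\le\bar\nu_2$.
- If $x<4$, take $\sigma^2=s$ and noise covariance $\sigma^2(I_m-uu^\top)$. Then $\nu_1=0$ and $\nu_2\le(m-1)s\le\bar\nu_2$.

In both cases $m\sigma^2\le s+\bar\nu_2$, so all these models belong to the stated class.

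The covariance matrix of $(\phi_1,\dots,\phi_T)$ has eigenvalues $\gamma_i=1+\cos\{\pi i/(T+1)\}\in(0,2)$. Rotate time by its eigenvectors. This leaves $\mathbb P_0$ unchanged. Under $\mathbb P_u$ the rotated observations are independent $N(0,\sigma^2(I+\beta_iuu^\top))$, with $\beta_i=2\gamma_i/x$ in the first case and $\beta_i=\gamma_i-1$ in the second. In both cases,
$$|\beta_i|<\beta:=\min(1,4/x)\le5/(1+x).$$

Let $\bar{\mathbb P}$ be the mixture of the $\mathbb P_u$ over uniform $u$, and let $u'$ be an independent copy of $u$. Gaussian integration and the inequality $1-\beta^2t\ge(1-t)^{\beta^2}$ on $[0,1]$ give
$$1+\chi^2(\bar{\mathbb P},\mathbb P_0)=\mathbb E\prod_{i=1}^T\big(1-\beta_i^2\langle u,u'\rangle^2\big)^{-1/2}\le\mathbb E\big(1-\langle u,u'\rangle^2\big)^{-\beta^2T/2}.$$
The variable $1-\langle u,u'\rangle^2$ has the $\mathrm{Beta}(\frac{m-1}2,\frac12)$ law, which stochastically dominates $\mathrm{Beta}(\frac{m-1}2,1)$. The last expectation is therefore at most $1/(1-\zeta)$, where
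$$\zeta=\frac{\beta^2T}{m-1}\le\frac{75\,T}{(1+x)(1+y)}\le\frac3{16}.$$
The total variation distance between $\bar{\mathbb P}$ and $\mathbb P_0$ is thus at most $\frac12\sqrt{3/13}<1/4$. The error probabilities of any estimator under these two laws sum to at least $3/4$, which proves the theorem. ∎

### A.4. Proofs of Corollary 1 and Proposition 2

*Proof of Corollary 1.* We have $Z_k^\top Z_k/d_k\to I$ and $Z_k^\top A_k^0/d_k\to0$ in probability. Let $U_k$ be an orthonormal basis for the columns of $A_k^0+Z_k$. It follows that, with probability tending to one, all singular values of $Z_k$, $A_k^0+Z_k$ and $U_k^\top Z_k$ lie between fixed positive multiples of $\sqrt{d_k}$.

On this event, $s\gtrsim d^{1-\delta}$ and $\tau=O(d)$, so $J$ is admissible in Theorem 2. Moreover, $\tilde U_k=Z_k(U_k^\top Z_k)^{-1}$ has bounded norm and satisfies $\tilde U_k^\top U_k=I$. The Kronecker products of the $\tilde U_k$ inside and outside $\mathcal S$ are therefore feasible in (6) for a fixed $\kappa$. Assumption 3 holds for this $\kappa$ by (7).

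Let $Z$ be the Kronecker product of the $Z_k$ with $k\in\mathcal S$. On the same event,
$$\nu_1\lesssim p^{-1}\operatorname{tr}\{Z^\top\mathcal T(I)Z\}.$$
Since $\mathbb EZZ^\top=rI$, the trace has mean $r\operatorname{tr}\Sigma=O(d)$. Hence $\nu_1/s=O_{\mathbb P}(d^\delta/p)$, and likewise $\nu_2/s=O_{\mathbb P}(d^\delta/q)$. Apply Theorem 2 conditionally on the loadings. ∎

*Proof of Proposition 2.* For data $X_t=x_tuv^\top$, put
$$\psi(x)^2=\sum_{h=1}^{h_0}\Big(\frac1{T-h}\sum_{t>h}x_{t-h}x_t\Big)^2,\qquad\psi(x)\ge0.$$
Both TOPUP and TIPUP produce $\psi(x)^2uu^\top$ for $k=1$ and $\psi(x)^2vv^\top$ for $k=2$. Projection on any positive number of leading eigenvectors leaves these matrices unchanged. The estimator is therefore a function of $\psi(x)$.

Let $\log s$ be uniform on $[\log d^{1-\delta},\log(d/\sqrt T)]$. The length $L$ of this interval tends to infinity. In the noise family take $w=s\sqrt T$. Then $\log\psi(x)=\log s+\Delta$, where $\Delta=\log\{\sqrt T\psi(\xi)\}$ in the noise family and $\Delta=\log\psi(\phi)$ in the signal family.

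In both cases $\Delta$ is independent of $s$. It is also tight, because $T\psi(\xi)^2$ converges in law to $\chi^2_{h_0}$ and $\psi(\phi)\to1/2$ in probability. Each of the two laws of $\log\psi(x)$ is thus within total variation distance $\mathbb E\min(1,|\Delta|/L)\to0$ of the law of $\log s$. So the two average error probabilities sum to at least $1-o(1)$. ∎

## Appendix B. Technical Lemmas

**Lemma 3.** (i) *Let $D_i$ be fixed $p\times p'$ matrices, and let the $g_i$ be independent standard normal variables or independent random signs. Put $\sigma^2=\max\{\|\sum D_iD_i^\top\|,\|\sum D_i^\top D_i\|\}$. Then, for $x>0$,*
$$\mathbb P\Big(\Big\|\sum_ig_iD_i\Big\|^2>2\sigma^2x\Big)\le(p+p')e^{-x}.$$

(ii) *Let $\Xi_t$ be independent random symmetric $p\times p$ matrices with $\mathbb Ee^{\Xi_t}\preceq I+D_t$ for fixed symmetric $D_t$. Then $\sum_t\Xi_t\preceq\sum_tD_t+xI$ with probability at least $1-pe^{-x}$.*

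*Proof.* Part (i) is Theorem 1.5 of Tropp (2012). Corollary 3.3 there states that $\mathbb E\operatorname{tr}e^{H+\Xi}\le\operatorname{tr}\exp(H+\log\mathbb Ee^\Xi)$ for fixed symmetric $H$. Iterating it gives
$$\mathbb E\operatorname{tr}\exp\Big\{\sum_t(\Xi_t-\log\mathbb Ee^{\Xi_t})\Big\}\le p.$$
Part (ii) follows from Markov's inequality and $\log\mathbb Ee^{\Xi_t}\preceq\mathbb Ee^{\Xi_t}-I\preceq D_t$. ∎

Let $Y$ be a $p\times q$ matrix with jointly Gaussian entries, possibly degenerate and with any mean. Call it *$(\alpha,\beta)$-bounded* if $\mathbb EYY^\top\preceq\alpha I$ and $\mathbb EY^\top Y\preceq\beta I$.

**Lemma 4.** *Let $Y_1,\dots,Y_n,Z_1,\dots,Z_n$ be independent and $(\alpha,\beta)$-bounded, and let $J\ge\log_2(2pqn)$. Put $\gamma=\alpha\beta+(\alpha+\beta)^2J^3/n$ and $B_t=Y_tZ_t^\top$. For a universal constant $C$, the following hold with probability at least $1-C/n$.*

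(i) *$n^{-1}\sum_tY_tY_t^\top\succeq(2n)^{-1}\sum_t\mathbb EY_tY_t^\top-C(\alpha+\beta)(J/n)I$.*

(ii) *$v(B)\le C\gamma$.*

(iii) *If all $Y_t$ or all $Z_t$ are centered, then $\|n^{-1}\sum_tB_t\|^2\le C\gamma J/n$.*

*Proof.* (i) We first show that an $(\alpha,\beta)$-bounded $Y$ satisfies
$$\mathbb E(YY^\top)^2\preceq(\alpha+2\beta)\,\mathbb EYY^\top.\tag{19}$$
Write $Y=m+e$ with $m=\mathbb EY$. Replace $m$ by $gm$, where $g$ is an independent standard normal variable. This preserves all second moments and adds $2(mm^\top)^2$ to the left side of (19). So we may assume that $Y=\sum_ig_iD_i$ is centered. By Wick's formula,
$$\mathbb E(YY^\top)^2=\sum_{i,l}\big(D_iD_i^\top D_lD_l^\top+D_iD_l^\top D_lD_i^\top+D_iD_l^\top D_iD_l^\top\big).$$
The first sum is at most $\alpha\,\mathbb EYY^\top$, and the second is at most $\beta\,\mathbb EYY^\top$. The quadratic form of the third at $x$ is
$$\sum_{i,l}\langle D_lD_i^\top x,D_iD_l^\top x\rangle\le\sum_{i,l}\|D_lD_i^\top x\|^2,$$
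and the right side is the quadratic form of the second. This proves (19).

Take $\theta=1/(\alpha+2\beta)$. Since $e^{-u}\le1-u+u^2/2$ for $u\ge0$, (19) gives
$$\mathbb Ee^{-\theta Y_tY_t^\top}\preceq I-\tfrac\theta2\,\mathbb EY_tY_t^\top.$$
Apply Lemma 3(ii) with $x=\log(pn)$.

(ii) The means of $Y_t$ and $Z_t$ have squared norm at most $\alpha$. By Lemma 3(i) and a union bound, all $\|Y_t\|^2$ and $\|Z_t\|^2$ are at most $C(\alpha+\beta)J$, with probability at least $1-2/n$. On this event $\|B_t\|^2\le\ell:=C^2(\alpha+\beta)^2J^2$ for all $t$.

By independence, $\mathbb EB_tB_t^\top\preceq\alpha\beta I$. Put $\Xi_t=\ell^{-1}B_tB_t^\top\mathbf 1\{\|B_t\|^2\le\ell\}$. Since $e^u\le1+2u$ on $[0,1]$, we have $\mathbb Ee^{\Xi_t}\preceq(1+2\alpha\beta/\ell)I$. Lemma 3(ii) then gives, with probability at least $1-3/n$,
$$\Big\|\frac1n\sum_tB_tB_t^\top\Big\|\le2\alpha\beta+\frac{\ell\log(pn)}n\le C\gamma.$$
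Exchanging $Y_t$ and $Z_t$ gives the same bound for $B_t^\top B_t$.

(iii) The $B_t$ are independent and symmetrically distributed. Proposition 1 with $r=0$ and $\epsilon=1/(2n)$, together with part (ii), gives the claim. ∎
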